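# The 1–2–4 Law for Stable Canonicalization: Core Groups, Forbidden Rates, and Removable Ambiguities

Claude

*Autonomous unpublished manuscript*

## Abstract

When no continuous canonicalizer exists, every invariant $L$-Lipschitz map sends some inputs away from their orbits. For free actions of finite groups, the least expected orbit error is known to be $\Theta(1/L)$. We ask which rates are possible when the data fill a vector space, and show that there are exactly three. For every orthogonal representation of a compact group, either an exact Lipschitz canonicalizer exists or the optimal error is $\Theta(L^{-1})$, $\Theta(L^{-2})$, or $\Theta(L^{-4})$. Nothing is assumed about stabilizers. The exponent is determined by the action of a single stabilizer, that of the unit vector farthest from the boundary of the orbit space. The restriction depends on linearity, since every positive integer occurs on some data manifold. As a consequence, canonicalizers improve themselves: a selector that is ambiguous only in codimension three can be replaced by one that is ambiguous only in codimension four, and an ambiguity of codimension five can be removed entirely.

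## 1 Introduction

A canonicalizer picks one point in each symmetry orbit. For many actions the choice cannot be continuous, so a stable invariant map must leave the orbit on part of the data. Anonymous (2027) measured this cost by the least expected orbit error at Lipschitz budget $L$. They proved that it has order $1/L$ for free finite-group actions, and left continuous groups and changing stabilizers open.

We ask what the list of all possible rates is. Point clouds, tensors, and band-limited signals form vector spaces with linear actions, and familiar selectors on them suggest a long list. Sign conventions fail in codimension one and phase conventions in codimension two. Hermitian eigenvalues collide in codimension three. Gram–Schmidt on two vectors in $\mathbb R^d$ fails in codimension $d-1$. Smoothing an ambiguity of codimension $k$ costs at most order $L^{-k}$, so every exponent seems available.

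Most of these exponents are never optimal. First, we prove that a linear action without an exact canonicalizer has exponent 1, 2, or 4. Second, we determine which case holds from a smaller representation, which we call the core. Third, we deduce that sufficiently thin ambiguities can be made thinner or removed. Worked examples give the exponent for the classical groups on point clouds, and show that one group can have different exponents on different representations.

## 2 Related work

Dym et al. (2024) rule out continuous canonicalization for permutations, rotations, and orthogonal transformations of point clouds. Later work relates continuity to generalization (Sverdlov et al., 2026) and builds selectors that are locally Lipschitz almost everywhere (Sanchez et al., 2026). The closest result is Theorem 2 of Anonymous (2027). We take from that paper the optimization problem and the device of damping a selector near its ambiguity set.

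Our geometric input is the theory of orbit spaces with boundary (Gorodski and Lytchak, 2014; Gorodski et al., 2024). In particular, Lemma 5 is a Euclidean form of the soul-orbit theorem of Grove and Searle (1997) and Wilking (2006). Building sections off a skeleton is classical obstruction theory (Steenrod, 1951). Averaging over perturbations to control a singular map is familiar from Hardt and Lin (1987). Singer (1978) obstructed gauge fixing by comparing the homotopy groups of a gauge group with those of the space on which it acts freely.

The new contribution is Theorem 1, which classifies the rates of all linear actions. Proposition 1 is a tool assembled from the ideas above, and we make no priority claim for it.

## 3 From orbit geometry to three exponents

Let $V$ be a Euclidean space with $\dim V\ge2$, and let $G\subset O(V)$ be compact. Let $K\subset V$ be a compact connected invariant smooth manifold defined by polynomial equations. The main case is the unit sphere $S(V)$. Let $P$ have a density on $K$ that is bounded above and bounded away from zero. For $f:K\to V$, put

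$$\mathcal E_P(f)=\mathbb E_{X\sim P}\,d(f(X),GX),\qquad \eta(L)=\inf\{\mathcal E_P(f): f\text{ invariant},\ \mathrm{Lip}(f)\le L\}.$$

Using intrinsic or ambient distance on $K$ affects only constants. A *canonicalizer* on an invariant set is an invariant map $C$ with $C(x)\in Gx$. We write $\pi$ for the quotient map.

Let $M$ be $K$ or $V$. At $x\in M$, split the normal space of the orbit in $M$ orthogonally as $F_x\oplus N_x$, where $F_x$ is the subspace fixed by the stabilizer $G_x$.

- The point $x$ is *regular* if $N_x=0$. These points form the open dense set $M_{\rm reg}$.
- It is a *wall point* if $N_x\neq0$ and $G_x$ is transitive on $S(N_x)$. Let $B$ be the closure of the set of wall points. Then $B/G$ is the usual boundary of $M/G$.
- It is an *interior singularity* if it is neither regular nor in $B$.

For example, the mirror of a reflection consists of wall points, while the origin is an interior singularity for $\pm1$ acting on $\mathbb R^2$.

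Let $c(M)$ be the least value of $\dim N_x$ at an interior singularity. Let $\ell(M)$ be the least dimension of a finite complex having a map to $M_{\rm reg}/G$ with no continuous lift to $M_{\rm reg}$. An empty minimum, and the codimension of the empty set, are $\infty$. Always $c\ge2$, because $\dim N_x=1$ makes $x$ a wall point.

**Proposition 1 (Exponent formula).** *Let $\kappa=\min\{c(K),\ell(K)\}$. If $\kappa=\infty$, then $K$ has a Lipschitz canonicalizer. Otherwise $\eta(L)=\Theta(L^{-\kappa})$. In both cases, $\kappa$ is the largest codimension of a closed invariant semialgebraic set $\Sigma\subset K$ such that $K\setminus\Sigma$ has a continuous canonicalizer.*

On general manifolds, the exponent is unrestricted.

**Proposition 2 (Curved domains).** *Every positive integer equals $\kappa$ for some $G$ and $K$.*

Now take $M=V$. If $B\ne\emptyset$, let $p$ be a unit vector at maximal distance from $B$; its orbit is unique. If $B=\emptyset$, let $p=0$. Define the *core* $(\Gamma,W)$ by

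$$W=(T_pGp)^\perp,\qquad \Gamma=\text{the image of }G_p\text{ in }O(W).$$

When there are no walls, the core is $(G,V)$ itself. Let $c$ be the codimension in $W$ of the set of vectors with nontrivial stabilizer in $\Gamma$.

**Theorem 1 (The 1–2–4 law).** *Let $K=S(V)$. If $\Gamma$ is trivial, then $V$ has an exact Lipschitz canonicalizer. Otherwise $\eta(L)=\Theta(L^{-\kappa})$, where*

$$\kappa=\begin{cases}1&\text{if }\Gamma\text{ is disconnected},\\ 4&\text{if }\Gamma\text{ is connected and simply connected, and }c>2,\\ 2&\text{in all other cases.}\end{cases}$$

The proof has three steps. A convex function contracts $V\setminus B$ into a tube around $Gp$. Within that tube the regular quotient is the base of a principal $\Gamma$-bundle, even when $G$ acts nowhere freely. Next, the first nontrivial homotopy group of a nontrivial compact Lie group is $\pi_0$, $\pi_1$, or $\pi_3$, which obstructs lifting to the core in dimension 1, 2, or 4. The extra room in the $G$-orbits could cancel this obstruction, as it does in Proposition 2. The key step shows that in a vector space it cannot do so below dimension $c$. Finally, a determinant argument excludes $c=3$ for connected $\Gamma$. Appendix A gives the details.

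**Scope of the law.** The same rates hold on $V$ for every nondegenerate Gaussian. More generally, they hold for any density that is bounded below on a shell about the origin and bounded above by a radial function with finite first moment. For the lower bound, apply the theorem to $x\mapsto f(\rho x)/\rho$ for each radius $\rho$ in the shell. For the upper bound, project the values of a map on $S(V)$ to the unit ball and extend it homogeneously, which keeps its Lipschitz constant $O(L)$. The law does not cover data confined to a lower-dimensional manifold.

## 4 Removing thin selector ambiguities

Call a set $\Sigma$ as in Proposition 1 an *ambiguity set*. The gaps between 1, 2, 4, and $\infty$ give two immediate consequences for $K=S(V)$.

**Corollary 1 (Rates improve themselves).** *If $\eta(L)=o(L^{-1})$, then $\eta(L)=O(L^{-2})$. If $\eta(L)=o(L^{-2})$, then $\eta(L)=O(L^{-4})$. If $\eta(L)=o(L^{-4})$, then $\eta(L)=0$ for all large $L$.*

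**Corollary 2 (Ambiguities improve themselves).** *If there is an ambiguity set of codimension at least three, there is one of codimension at least four. If there is one of codimension at least five, then $V$ has an exact Lipschitz canonicalizer.*

Thus a discontinuous algorithm can certify that a Lipschitz canonicalizer exists. Consider the exceptional group $G_2$ acting on three vectors in $\mathbb R^7$. It is transitive on orthonormal pairs, so Gram–Schmidt puts the first two vectors in standard position whenever they are independent. The remaining stabilizer $SU(2)$ fixes a three-dimensional subspace and is transitive on the sphere of its complement, which puts the third vector in standard position. This selector is continuous outside codimension six. By Corollary 2, a global Lipschitz canonicalizer exists.

## 5 Examples

### 5.1 Point clouds

| Group | Data space | Range | Optimal error |
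|---|---|---|---|
| $S_n$ | $\mathbb R^{d\times n}$ | $d,n\ge2$ | $\Theta(L^{-1})$ |
| $O(d)$ | $\mathbb R^{d\times n}$ | $n>d$ | $\Theta(L^{-1})$ |
| $SO(d)$ | $\mathbb R^{d\times n}$ | $n\ge d\ge2$ | $\Theta(L^{-2})$ |
| $U(d)$ | $\mathbb C^{d\times n}$ | $n>d$ | $\Theta(L^{-2})$ |
| $SU(d)$ | $\mathbb C^{d\times n}$ | $n\ge d\ge2$ | $\Theta(L^{-4})$ |
| $Sp(d)$ | $\mathbb H^{d\times n}$ | $n>d$ | $\Theta(L^{-4})$ |

The first action is finite and has no reflections, so it has no walls. In the other rows, a nonregular matrix of rank $d-a$ over $\mathbb F$ has $N_x=\mathbb F^{a\times(n-d+a)}$. Here $a\ge1$, and $a\ge2$ for $SO(d)$ and $SU(d)$. There are at least two columns, so $N_x$ is reducible and $x$ is not a wall point. Hence $\Gamma=G$ throughout. In the last two rows $c\ge8$.

### 5.2 Dependence on the representation

For connected $G$, every graph lifts, so $\kappa\ge2$. No subquotient of $SO(3)$ or of a torus is nontrivial, connected, and simply connected. Therefore *every* representation of these groups has either an exact Lipschitz canonicalizer or rate $\Theta(L^{-2})$.

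The condition on $c$ matters for $SU(2)$. Let it act on complex binary forms of odd degree $m\ge3$, a space of real dimension $2m+2$. All weights are odd. Hence nonzero forms have finite stabilizers, and a nonidentity element fixing one has odd order. Such an element fixes at most $m/3+1$ weight lines. Conjugation adds two real dimensions, so the nonfree set has codimension at least $4m/3-2$, with equality for $m=3$. In particular there are no walls. Binary cubics therefore have rate $L^{-2}$, while every odd degree $m\ge5$ has rate $L^{-4}$.

## 6 Implications for design

The budget needed for expected error $\varepsilon$ has order $\varepsilon^{-1}$, $\varepsilon^{-1/2}$, or $\varepsilon^{-1/4}$, unless it is bounded. This gives a benchmark for selectors. For labeled clouds of at least three points under $SO(3)$, Gram–Schmidt on two points has an ambiguity set of the optimal codimension two. A sign rule that is ambiguous on a hypersurface does not. If the group is enlarged to $O(3)$ and there are at least four points, a hypersurface ambiguity is unavoidable.

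## 7 Limitations and open directions

We do not estimate the constants, which may grow quickly with dimension. Our constructions are existence proofs, and we report no experiments. Orbit error need not track prediction error. When walls are present, computing the core requires locating $p$. We do not know whether $\Gamma$ is always the quotient of $G$ by the closed subgroup generated by the stabilizers of wall points.

## 8 Conclusion

A linear action either has an exact Lipschitz canonicalizer or obeys one of three power laws. The case is decided by the components of the core group, its fundamental group, and whether its nonfree set has codimension two.

## A Proofs

### A.1 Cited facts and conventions

**(F1) Slices** (Bredon, 1972). The orbit $Gx$ has an invariant neighborhood equivariantly diffeomorphic to $G\times_{G_x}(F_x\oplus N_x)$. Consequently $M^i=\{x:\dim N_x=i\}$ is a submanifold of codimension $i$ with normal space $N_x$, and $M^0\cup\dots\cup M^i$ is open. The map $M^i\to M^i/G$ is a smooth bundle over each component. Also, $x\in B$ exactly when the representation $N_x$ has a wall point.

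**(F2) Semialgebraic sets** (Bochnak et al., 1998). A compact semialgebraic set has a semialgebraic triangulation compatible with finitely many given semialgebraic subsets. Zariski closure preserves dimension, and the frontier $\overline S\setminus S$ has smaller dimension than $S$. An algebraic set of dimension $d$ is a smooth $d$-manifold off its singular locus, which is algebraic of smaller dimension. These facts apply to $M^i$, to $B$, and, through invariant polynomials, to their quotients.

**(F3) Boundary.** If $V$ has wall points, then distance to $B/G$ is concave along shortest paths in $V/G$, and $S(V)/G$ is contractible. These are theorems of Perelman; see Petrunin (2007, §3.3) and Gorodski et al. (2024, §1.1).

**(F4) No boundary.** If $G\subset O(V)$ has no wall points, it acts freely on $V_{\rm reg}$. This is Proposition 1.1 of Gorodski and Lytchak (2014), applied to the reduction to the fixed space of a principal stabilizer.

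**(F5) Contractible fibers** (Dold, 1963, §3). A fiber bundle $\bar q$ over a paracompact base with contractible fibers has a section $\sigma$ such that $\sigma\bar q$ is fiberwise homotopic to the identity.

**(F6) Lie groups** (Bott, 1956). A nontrivial compact, connected, simply connected Lie group has $\pi_2=0$ and $\pi_3\ne0$.

We also use routine smoothing. Suppose a metric space maps locally Lipschitzly to the base of a smooth bundle with compact fibers. Every continuous lift is homotopic through lifts to a locally Lipschitz one. Two homotopic locally Lipschitz lifts are joined by a locally Lipschitz homotopy. To see this, embed the bundle in Euclidean space, approximate with a partition of unity, and project back to the fibers.

Suppose an invariant submanifold $Y$ is closed in an invariant open set $U$. A *tube* identifies a neighborhood of $Y$ equivariantly with its normal bundle. We choose it so that the disk bundle of radius 4 is closed in $U$. We write $q:E\to Y$ for the unit sphere bundle, and $\rho e$, with $e\in E$ and $\rho\geq0$, for points of the tube.

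Let $Z$ be the closure of the set of interior singularities. It has codimension $c(M)$ and misses $M_{\rm reg}$. If it is nonempty, then by (F2) its subset $Z\cap B$ has strictly larger codimension.

### A.2 Filling boundary strata

**Lemma 1.** *Let $U\subset M\setminus Z$ be open and invariant.*

1. *The inclusion $U_{\rm reg}/G\to U/G$ is a homotopy equivalence.*
2. *If $U_{\rm reg}$ has a continuous canonicalizer, then $U$ has a locally Lipschitz one.*

*Proof.* Put $U_i=U\cap(M^0\cup\dots\cup M^i)$. We pass from $U_{i-1}$ to $U_i$ using a tube about $Y=U\cap M^i$ in $U_i$. By (F1), the induced map $\bar q:E/G\to Y/G$ is a bundle with fibers $S(N_x)/G_x$. Since $Y\subset B$, these fibers are contractible by (F3). So (F5) applies.

The quotient of the closed unit tube is the mapping cylinder of the homotopy equivalence $\bar q$. It therefore deformation retracts to $E/G$. Thus $U_i/G$ and $U_{i-1}/G$ both deformation retract to the quotient of the complement of the open unit tube. This proves (1).

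For (2), smoothing handles $U_0$. Suppose $C$ is a locally Lipschitz canonicalizer on $U_{i-1}$. It maps $E$ to $E$, so $qC$ defines a lift $u:E/G\to Y$ of $\bar q$. By (F5), $u$ is homotopic through lifts $u_t$ to $\tau\bar q$, where $\tau=u\sigma$ is a section of $Y\to Y/G$. After a further homotopy, $\tau$ is locally Lipschitz.

Lift the homotopy $(u,u_t)$ through the smooth bundle

$$G\times Y\to\{(y,y')\in Y^2:y'\in Gy\},\qquad(g,y)\mapsto(y,gy).$$

This gives maps $\gamma_t:E/G\to G$ with $\gamma_0=1$ and $\gamma_1u=\tau\bar q$. Smooth $\gamma_1$ subject to this equation, and then smooth the homotopy with its ends fixed. With $\lambda(\rho)=\min\{1,2-2\rho\}$, define

$$C'(\rho e)=\rho\cdot\gamma_{\lambda(\rho)}(\pi e)\,C(e)\qquad(0<\rho\le1).$$

Set $C'=\tau\pi$ on $Y$, and $C'=C$ outside the unit tube. The formulas agree at $\rho=1$, and $C'$ is a canonicalizer that is locally Lipschitz off $Y$.

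For $\rho\le1/2$, the base point of $C'(\rho e)$ is $\tau\pi q(e)$. In local bundle coordinates, $C'$ therefore has the form

$$(y,v)\mapsto\bigl(\tau\pi(y),\ |v|\,h(y,v/|v|)\bigr),$$

with $h$ bounded and Lipschitz. This map is Lipschitz across $v=0$. ∎

### A.3 The upper bound

**Lemma 2.** *Let $\Sigma\subset K$ be closed, invariant, and semialgebraic, of codimension at least $k\ge1$. If $K\setminus\Sigma$ has a locally Lipschitz canonicalizer, then $\eta(L)=O(L^{-k})$.*

*Proof.* We have no bound on the given canonicalizer near $\Sigma$, so we rebuild it there. Let $\Sigma_k$ be the Zariski closure of $\Sigma$. Let $\Sigma_{i+1}$ be the singular locus of $\Sigma_i$ if $\Sigma_i$ has codimension $i$, and $\Sigma_i$ otherwise. These sets are invariant and eventually empty. Put $U_i=K\setminus\Sigma_i$. Then $Y_i=U_{i+1}\setminus U_i$ is empty or a closed submanifold of $U_{i+1}$ of codimension $i$.

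Write $\mathrm{lip}$ for the pointwise Lipschitz constant. By induction on $i$, we construct a random invariant function $w:U_i\to[0,1]$ and a random canonicalizer $C$ on $\{w>0\}$. On every compact $D\subset U_i$ they will satisfy

$$\mathrm{lip}\,w\lesssim1,\qquad \mathrm{lip}\,C\lesssim1/w,\qquad \mathbb E\,\mathrm{vol}\{x\in D:w(x)<t\}\lesssim t^k\quad(t>0),\tag{A.1}$$

with deterministic constants depending on $D$. For $i=k$, take $w=1$ and the given canonicalizer.

For the inductive step, take a tube about $Y_i$ in $U_{i+1}$. Choose $s$ uniformly in $[1,2]$, independently of earlier choices. Define an equivariant embedding $\Psi:U_i\to U_i$ as follows.

- For $0<\rho\le1$, put $\Psi(\rho e)=(s+\rho)e$.
- Map the radii $[1,4]$ affinely onto $[s+1,4]$.
- Fix all other points.

Let $\hat\rho=\min\{\rho,1\}$, extended by 1 outside the tube. Put

$$w'=\hat\rho\cdot(w\circ\Psi),\qquad w'|_{Y_i}=0,\qquad C'=\Psi^{-1}C\Psi.$$

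Equivariance of $\Psi$ makes $C'$ a canonicalizer on $\{w'>0\}$.

Fix a compact invariant $D'\subset U_{i+1}$. Let $E'\subset E$ be the part lying over the base points of $D'\cap\{\rho\le4\}$. For every $s$, the set $\Psi(D'\setminus Y_i)$ lies in the compact set

$$D=(D'\setminus\{\rho<4\})\cup\{\rho e:1\le\rho\le4,\ e\in E'\}\subset U_i.$$

Uniformly in $s$, we have $\mathrm{lip}\,\Psi\lesssim1/\hat\rho$ on $D'\setminus Y_i$, and $\mathrm{lip}\,\Psi^{-1}\lesssim1$ on its image. The chain rule gives the first two bounds of (A.1) for $(w',C')$. At $Y_i$, use $0\le w'\le\hat\rho$.

Where $\hat\rho=1$, the map $\Psi$ distorts volume by a bounded factor, so this region contributes $O(t^k)$ to the third bound. If $i=k$, then $w'=\hat\rho$, and the unit tube also contributes $O(t^k)$. If $i>k$, its contribution is at most a constant times

$$\int_0^1\rho^{i-1}\,\mathbb E\int_1^2\mathrm{vol}_{E}\{e\in E':w((s+\rho)e)<t/\rho\}\,ds\,d\rho
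\ \lesssim\ \int_0^1\rho^{i-1}(t/\rho)^k\,d\rho\ \lesssim\ t^k.$$

Here the inner integral is bounded by a multiple of $\mathrm{vol}\{x\in D:w(x)<t/\rho\}$. This completes the induction.

At the last stage, (A.1) holds on all of $K$. Given $t$, choose an outcome with $\mathrm{vol}\{w<2t\}\lesssim t^k$. Let $\chi(a)=\min\{1,(a-1)_+\}$, and put $f=\chi(w/t)\,C$, extended by zero. This map is invariant and $O(1/t)$-Lipschitz. Its orbit error is bounded and vanishes on $\{w\ge2t\}$. Take $t$ to be a suitable multiple of $1/L$. ∎

*Proof of Proposition 1: existence and upper bound.* Triangulate $K/G$ so that the nonregular part is a subcomplex. Put $Q=K_{\rm reg}/G$ and $n=\dim Q$. Let $S$ be the intersection of $Q$ with the $(n-\kappa)$-skeleton, which is empty if $\kappa>n$.

The set $Q\setminus S$ is the complement of a subcomplex. It deformation retracts to the complex spanned, in the barycentric subdivision, by the barycenters of its open simplices. These simplices have dimension greater than $n-\kappa$, so that complex has dimension less than $\kappa\le\ell(K)$. Its inclusion in $Q$ therefore lifts. By homotopy lifting, $\pi$ has a section over $Q\setminus S$.

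The set $\Sigma=Z\cup\overline{\pi^{-1}S}$ has codimension at least $\kappa$, and the regular part of $K\setminus\Sigma$ is $\pi^{-1}(Q\setminus S)$. Lemma 1 gives a locally Lipschitz canonicalizer on $K\setminus\Sigma$. If $\kappa=\infty$, then $\Sigma$ is empty and the canonicalizer is Lipschitz. Otherwise apply Lemma 2. ∎

### A.4 The lower bound

**Lemma 3.** *A free, nontransitive orthogonal action of a nontrivial compact group $H$ on a sphere has no continuous canonicalizer.*

*Proof.* The sphere $S$ has positive dimension. A section would give $S\cong H\times(S/H)$. Both factors would be connected closed manifolds of positive dimension, contradicting the Künneth formula modulo 2. ∎

**Lemma 4 (Probes).** *Suppose $\kappa<\infty$. There are $\varepsilon>0$, a compact metric space $\Delta$ with a finite measure $\mu$, and uniformly Lipschitz maps $\psi_y:\Delta\to K/G$, indexed by a Euclidean ball, with these properties.*

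1. *Balls of radius $s\le1$ in $\Delta$ have mass $\gtrsim s^\kappa$. The image of $dy\,d\mu$ in $K/G$ is at most a constant times $\pi_*P$.*
2. *Every continuous invariant map $f:\pi^{-1}\psi_y(\Delta)\to V$ has orbit error at least $\varepsilon$ somewhere.*
3. *If $\Sigma$ is invariant and semialgebraic of codimension greater than $\kappa$, then almost every $\psi_y$ misses $\Sigma/G$.*

*Proof. Case $\kappa=\ell(K)$.* Choose a piecewise smooth map $\psi$ from a finite $\kappa$-complex $\Delta$ to $Q$ that does not lift. Let $\mu$ be the sum of the volume measures of the simplices. Embed $Q$ in Euclidean space with a smooth neighborhood retraction $R$, and put $\psi_y=R(\psi+y)$ for small $y$.

These maps stay in a compact subset of $Q$, and they are submersions in $y$. This gives (1), and transversality gives (3). The orbits over that compact set have tubular neighborhoods of a common radius $\varepsilon$. If (2) failed, projecting $f$ to the nearest orbit point would lift $\psi_y$. Since $\psi_y$ is homotopic to $\psi$, this is impossible.

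*Case $\kappa=c(K)$.* Choose an interior singularity $x$ with $\dim N_x=\kappa$, and write its slice neighborhood as $T=G\times_H(F\oplus N)$. The representation $N$ has no walls. By minimality of $c(K)$, its nonzero vectors are regular. By (F4), the image of $H$ in $O(N)$ satisfies the hypotheses of Lemma 3.

Let $\Delta$ be the closed unit ball of $N$ with Lebesgue measure. Put $\psi_y(v)=\pi[1,y,v]$ for $y$ in the unit ball of $F$. Integration over $G\times F\times N$ gives (1). A set $\Sigma$ as in (3) meets the slice in dimension less than $\dim F$, so its projection to $F$ is null. This gives (3).

Suppose $f$ has error below $\varepsilon$ along $\psi_y$. For small $\varepsilon$ we may project its values to $K$, at most doubling the error, and they then lie in $T$. The induced map $\Delta/H\to T\to G/H$ lifts to $G$, because $\Delta/H$ is a cone. Hence

$$f([1,y,v])=[\gamma(v),a(v),b(v)]$$

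with $\gamma,a,b$ continuous and $H$-invariant. The invariant map $T\to N/H$ is uniformly continuous on compact sets. So $d(b(v),Hv)$ tends to zero with $\varepsilon$, uniformly in $f$, $y$, and $v$. For small $\varepsilon$, projecting $b(v)$ to $Hv$ gives a continuous canonicalizer on $S(N)$, contrary to Lemma 3. ∎

*Proof of Proposition 1: lower bounds.* Let $f$ be invariant and $L$-Lipschitz. The function $r(x)=d(f(x),Gx)$ is invariant and $(L+1)$-Lipschitz. By Lemma 4(2), each $r\circ\psi_y$ is at least $\varepsilon/2$ on a ball of radius $\gtrsim1/(L+1)$. By Lemma 4(1),

$$(L+1)^{-\kappa}\lesssim\iint r\circ\psi_y\,d\mu\,dy\lesssim\mathcal E_P(f).$$

A continuous canonicalizer off a set of codimension greater than $\kappa$ would have zero error along almost every probe, by (3). This contradicts (2). ∎

*Proof of Proposition 2.* The antipodal circle has $\kappa=1$. For $k\ge2$, regard $G=\mathrm{Spin}(k)$ as a set of unit vectors in the Clifford algebra, on which it acts orthogonally by left multiplication. Let

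$$K=\{(gg^\top,gv^\top,t):g\in G,\ (v,t)\in S^k\subset\mathbb R^k\times\mathbb R\}.$$

This is an embedded copy of $G\times S^k$ modulo $(g,v,t)\sim(-g,-v,t)$. It is algebraic: its first coordinate $\Pi$ ranges over an orbit of a compact linear group, and the remaining conditions on $(\Pi,A,t)$ are $\Pi A=A$ and $|A|^2+t^2=1$.

The action is free where $v\ne0$. Where $v=0$, the stabilizer $\pm1$ acts antipodally on $N_x=\mathbb R^k$. So $c(K)=k$. The Clifford product $ve_1/|v|$ lies in $G$ and is odd in $v$. Therefore $[g,v,t]\mapsto[ve_1/|v|,v,t]$ is a well-defined continuous canonicalizer on $K_{\rm reg}$. Thus $\ell(K)=\infty$ and $\kappa=k$. ∎

### A.5 The core and the 1–2–4 law

In this section $M=V$. Let $T\cong G\times_{G_p}W$ be a slice neighborhood of $Gp$ that misses $B$. When $B=\emptyset$, take $T=V$. Note that $T/G=W/\Gamma$.

**Lemma 5 (Contraction to the core).** *The orbit $Gp$ is unique, and every compact subset of $V\setminus B$ is carried into $T$ by an equivariant flow in $V\setminus B$. The group $\Gamma$ acts freely on $W_{\rm reg}$, we have $c(V)=c$, and $W_{\rm reg}/\Gamma\to V_{\rm reg}/G$ is a weak homotopy equivalence.*

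*Proof.* Since $T$ misses $B$, the core has no walls, and (F4) gives freeness. The other claims are immediate if $B=\emptyset$. Otherwise $B$ is a closed cone, and

$$\Phi(x)=\tfrac12|x|^2-\log d(x,B)$$

has compact sublevel sets in $V\setminus B$. Minimizing along rays shows that its minimizers are the unit vectors farthest from $B$.

Let $x\notin B\cup Gp$, and let $p'$ be a nearest point of $Gp$. The segment from $x$ to $p'$ projects to a shortest path in $V/G$. By (F3), it avoids $B$, and $\Phi$ is strictly convex along it. Since $p'$ minimizes $\Phi$, the one-sided derivative satisfies $\Phi'(x;p'-x)<0$. In particular $Gp$ is the whole set of minimizers.

Now $\Phi$ is the maximum over $b\in B$ of the smooth functions $\frac12|x|^2-\log|x-b|$. Hence $\Phi'(x;u)$ is upper semicontinuous in $(x,u)$ and sublinear in $u$. A partition of unity, followed by averaging over $G$, gives a smooth equivariant vector field $\xi$ off $B\cup Gp$ with $\Phi'(x;\xi(x))<0$.

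Choose $\delta>0$ so that $\Omega=\{\Phi<\Phi(p)+\delta\}$ lies in $T$. Multiply $\xi$ by an invariant cutoff that vanishes near $Gp$ and equals one outside $\Omega$. The resulting flow never increases $\Phi$, so it exists for all positive time and preserves $\Omega$. On compact sets outside $\Omega$ it decreases $\Phi$ at a uniform rate. It therefore carries every compact subset of $V\setminus B$ into $\Omega$.

The flow preserves $\dim N_x$, so $c(V)$ can be computed in $T$. This gives $c(V)=c$. The flow also shows that $T_{\rm reg}/G\to V_{\rm reg}/G$ is surjective on homotopy groups. For injectivity, take a sphere in $T_{\rm reg}/G$ that bounds in $V_{\rm reg}/G$, and shrink it radially into $\Omega/G$. Then flow a spanning disk into $\Omega/G$. Its boundary stays in $\Omega/G$ throughout. ∎

Let $j$ be the least integer such that $\pi_{j-1}(\Gamma)$ is nontrivial, with $j=\infty$ for trivial $\Gamma$. By (F6), $j\in\{1,2,4,\infty\}$.

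**Lemma 6 (The core obstruction survives).** *We have $\ell(V)\ge j$, with equality whenever $j<c$.*

*Proof.* By Lemma 5, every map from a finite complex to $V_{\rm reg}/G$ is homotopic to a map into $W_{\rm reg}/\Gamma$. If the complex has dimension less than $j$, the latter lifts cell by cell through the principal $\Gamma$-bundle $W_{\rm reg}\to W_{\rm reg}/\Gamma$. Since $W_{\rm reg}\subset T_{\rm reg}$, this proves $\ell(V)\ge j$.

Now suppose $j<c$, and put $U=V\setminus Z$. Lemmas 5 and 1 identify

$$\pi_j(W_{\rm reg}/\Gamma)=\pi_j(V_{\rm reg}/G)=\pi_j(U/G).$$

Let $\Lambda$ be the subgroup of classes that lift to $W_{\rm reg}$. Membership in $\Lambda$ depends only on the free homotopy class. The complement of $W_{\rm reg}$ in $W$ has codimension at least $j+1$, so $W_{\rm reg}$ is $(j-1)$-connected. The exact sequence of the bundle shows that $\Lambda$ has nontrivial quotient $\pi_{j-1}(\Gamma)$. So $\Lambda$ is a proper subgroup.

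It suffices to prove that *every* sphere $h:S^j\to V_{\rm reg}$ projects into $\Lambda$. A class outside $\Lambda$ then has no lift to $V_{\rm reg}$.

Because $V$ is a vector space, $h$ extends to a ball $\mathbb D^{j+1}$. The set $Z$ has codimension at least $j+1$, and $Z\cap B$ has codimension at least $j+2$. In general position, $h^{-1}(Z)$ is therefore finite and $h$ misses $Z\cap B$. Surround the points of $h^{-1}(Z)$ by small disjoint balls $\mathbb D_a$ with $h(\mathbb D_a)\subset V\setminus B$. Their boundaries map into $V\setminus(B\cup Z)=V_{\rm reg}$, and the rest of $\mathbb D^{j+1}$ maps into $U$. In $\pi_j(U/G)$, the class of $\pi h|_{S^j}$ is thus a product of the classes of $\pi h|_{\partial\mathbb D_a}$, joined to the base point by paths.

Use Lemma 5 to flow each $h|_{\mathbb D_a}$ into $T$. Its boundary remains regular. Since a ball is contractible, the resulting map lifts through the principal bundle $G\times W\to T$. On $\partial\mathbb D_a$, the $W$-coordinate of this lift is a lift of the projected sphere to $W_{\rm reg}$. So every factor lies in $\Lambda$, and hence so does their product. ∎

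**Lemma 7 (Parity).** *If $\Gamma$ is connected and nontrivial, then $c$ is even.*

*Proof.* The origin of $W$ is not regular, so $c$ is finite. Choose $w\in W$ with $\dim N_w=c$. By minimality of $c$, the nonzero vectors of $N_w$ correspond to regular points. Hence the nontrivial group $\Gamma_w$ acts freely on $S(N_w)$.

Suppose $c$ is odd, and let $1\neq g\in\Gamma_w$. Then $g^2$ acts as a rotation of an odd-dimensional space, so it fixes a unit vector and must equal 1. An involution with no nonzero fixed vector acts as $-1$. Thus $\Gamma_w=\{1,g\}$, and

$$W\cong\mathrm{Lie}(\Gamma)\oplus F_w\oplus N_w,\qquad g=\mathrm{Ad}(g)\oplus1\oplus(-1).$$

Connectedness of $\Gamma$ gives $\det_Wg=\det\mathrm{Ad}(g)=1$. The decomposition then gives $1=(-1)^c$, a contradiction. ∎

*Proof of Theorem 1.* We may assume $G$ is nontrivial. Since $V\setminus\{0\}\cong K\times(0,\infty)$, we have $\ell(K)=\ell(V)$. Also $c(K)=c(V)$, unless the origin is the only interior singularity. In that case $B=\emptyset$, and by (F4) the action on $K$ is free and nontransitive. Lemma 3 then gives $\ell(K)\le\dim K/G<\dim V=c(V)$, so the minimum of $c$ and $\ell$ is again the same for $K$ and $V$. By Lemmas 5 and 6,

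$$\kappa=\min\{c(V),\ell(V)\}=\min\{c,j\}.$$

If $\Gamma$ is trivial, both terms are infinite. Proposition 1 gives a Lipschitz canonicalizer on $S(V)$, and its homogeneous extension is one on $V$.

Otherwise recall that $c\ge2$. If $\Gamma$ is disconnected, then $j=1$ and $\kappa=1$. If it is connected but not simply connected, then $j=2$ and $\kappa=2$. In the remaining case $j=4$, and $c$ is even by Lemma 7. So $\kappa=2$ when $c=2$, and $\kappa=4$ when $c>2$. Proposition 1 gives the stated rates. ∎
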